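\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\sR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Neuron Bounds\\ for the Set of Local Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Wolf, Benaim and Galanti on representing $m$ real numbers by a ReLU network with one hidden layer. The theorem has three parts: (i) $2m$ neurons suffice to obtain the numbers as local maxima, (ii) $2m-1$ neurons are necessary for this, and (iii) $3m$ neurons are necessary to output their indicator with a small probability of error. We prove the first part by an explicit formula, and the other two by counting changes of slope. The proof uses no representation theorem, no case analysis and no probability density.
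\end{abstract}

\section{Introduction}

\begin{quote}
\emph{Natura non facit saltum} [Nature makes no leap].\\ (An old maxim, quoted by \citealp{darwin})
\end{quote}

The output of a ReLU network makes no leaps, but its slope does. With one input and one hidden layer, each neuron is responsible for at most one of them. To show that a task requires many neurons, it is therefore enough to show that it forces the slope to change many times.

Consider two ways of marking a location on a line. One is to put the summit of a hill there. The slope then changes at the summit, and again in the valley before the next hill. The other is to raise a spike out of level ground. The slope now changes three times: when leaving the ground, at the tip, and when returning.

This is the comparison made in Thm.~1 of \citet{wolf}, who propose to learn a set as the local maxima of a value function. For a set of $m$ real numbers, they show that the smallest such function has $2m-1$ or $2m$ neurons, whereas a network that outputs the membership label with a small probability of error has at least $3m$. We prove all three bounds directly from the picture above. Their generalization bound is a separate result, which we do not treat.

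\section{Related Work}

Earlier work bears on the theorem in three ways. The closest is the original proof of \citet{wolf}, the only proof of the theorem that we know of. It counts linear pieces, and converts between pieces and neurons by the representation theorems of \citet{arora}. We retain two of its ideas: the use of a sawtooth as the value function, and the observation that a small error forces correct outputs both at the given points and between them.

A second line of work bounds the size of a network by the oscillations or the breakpoints of the function it computes; see, e.g., \citet{telgarsky} and \citet{dereich}. The fact that every breakpoint needs its own neuron is standard there.

The third concerns the interpolation of finitely many points. \citet{debarre} and \citet{aziznejad} determine the least number of linear pieces of an interpolant, and \citet{hanin} describes minimum-norm ReLU interpolants by comparing the slopes of consecutive chords. Passing from chords to derivatives is the classical mean value argument, and the five-point count below is an elementary instance of this theory. Our contribution is only to reduce the theorem to such a count. None of the cited results is invoked in the proof.

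\section{Method}

\subsection{Five Points per Spike}

An accurate classifier outputs $1$ at each given point, and $-1$ at two nearby points on either side of it. These five values constrain its slope at four intermediate places:
\[
\begin{array}{l|ccccccccc}
\text{value} & -1 & & -1 & & 1 & & -1 & & -1\\
\text{slope somewhere in between} & & \le 0 & & >0 & & <0 & & \ge 0 &
\end{array}
\]
Each entry of the second row is incompatible with the next one, so three neurons are needed. For a value function, the corresponding row is $>0,\,<0,\,>0,\,<0,\dots$, with two entries per maximum.

\subsection{Analysis}

Appendix~\ref{sec:analysis} contains the exact statement and the entire proof. It simplifies each part of the original argument. In part~(1), one formula replaces a piecewise definition and a representation theorem. In part~(2), an alternating list of signs replaces a proof by contradiction with three cases. In part~(3), the table above replaces the count of linear pieces and the separate treatment of the two end intervals. The extreme value argument for the density and the chains of error estimates are also gone: we only use that a set cannot consist entirely of mistakes if its probability exceeds the error.

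The table also avoids a gap in the original text, whose proof uses $0$ as the negative label. Three linear pieces are inferred there from four non-collinear points of heights $1,0,0,1$. However, $|x|-1$ takes these values at $-2,-1,1,2$ with only two pieces. The gap is minor, since that proof has further points of height $0$ available.

\section{Discussion}

The lower bounds use only that each neuron is continuous and has at most two linear pieces. They therefore hold unchanged for leaky ReLU activations, and for networks with an output bias or a linear skip connection. The argument also locates the cost of classification: each given point has three neurons of its own, whose breakpoints lie in an interval around it.

\appendix

\section{Analysis}
\label{sec:analysis}

\subsection{Counting Changes of Slope Is Enough}

Let $\phi(u)=\max(0,u)$. A \emph{network with $n$ neurons} is a function $f:\sR\to\sR$ of the form
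\[
f(x)=W_2\,\phi(W_1x+b)=\sum_{j=1}^{n}a_j\,\phi(w_jx+b_j).
\]
As in \citet{wolf}, local maxima are strict. Saying that a distribution has a given support entails that every open interval meeting that set has positive probability. The condition $q<1$ below is implicit in the original statement and is used in its proof. It is necessary, since for $q=1$ the single neuron $\phi(0\cdot x+1)$ has no error.

\begin{theorem}[\citealp{wolf}]
Let $\sS=\{x_1<\dots<x_m\}\subset\sR$, and let $c_{\sS}$ equal $1$ on $\sS$ and $-1$ elsewhere.
\begin{enumerate}
\item Some network $v$ with $2m$ neurons has exactly $\sS$ as its set of local maxima.
\item A network $v$ with a local maximum at every point of $\sS$ has at least $2m-1$ neurons.
\item Let $D=qD_0+(1-q)D_1$, where $0<q<1$ and the distributions $D_0$ and $D_1$ have supports $\sS$ and $[x_1-1,x_m+1]$, respectively. For all sufficiently small $\epsilon>0$, every network $c$ with $\mathbb{P}_{x\sim D}[c(x)\ne c_{\sS}(x)]\le\epsilon$ has at least $3m$ neurons.
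\end{enumerate}
\end{theorem}

\begin{proof}
Write $f'$ for the right derivative of a network $f$. The slope of the $j$th neuron can change only at its \emph{breakpoint} $-b_j/w_j$, and never changes if $w_j=0$. Also, the slope of a chord of $f$ is the average of $f'$ between its endpoints. Hence, for $s<t$:
\begin{itemize}
\item[(A)] If $f'(s)\ne f'(t)$, then some neuron has its breakpoint in $(s,t]$.
\item[(B)] On $(s,t)$, the function $f'$ is somewhere at least, and somewhere at most, the chord slope $\frac{f(t)-f(s)}{t-s}$.
\end{itemize}

\emph{Part (1).} Put $y_i=(x_i+x_{i+1})/2$ and
\begin{equation}\label{eq:v}
v(x)=-\phi(x_1-x)-\phi(x-x_1)+2\sum_{i=1}^{m-1}\bigl(\phi(x-y_i)-\phi(x-x_{i+1})\bigr).
\end{equation}
This network has $2m$ neurons. Its slope starts at $+1$, switches to $-1$ at each $x_i$, and switches back at each $y_i$. Its set of local maxima is therefore $\sS$.

\smallskip
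\emph{Part (2).} Take $\delta>0$ so small that the intervals $[x_i-\delta,x_i+\delta]$ are disjoint and $v(x_i\pm\delta)<v(x_i)$ for all $i$. By (B), $v'$ is positive somewhere in $(x_i-\delta,x_i)$ and negative somewhere in $(x_i,x_i+\delta)$. Thus $v'$ alternates in sign along $2m$ successive points, and (A) gives $2m-1$ distinct breakpoints, hence $2m-1$ neurons.

\smallskip
\emph{Part (3).} The set $\sS$ cuts $(x_1-1,x_m+1)$ into $m+1$ open \emph{gaps}. Fix four disjoint nonempty open intervals in each gap. These intervals and the singletons $\{x_i\}$ are finitely many sets of positive $D$-probability. Let $\epsilon$ be smaller than all of these probabilities. A network $c$ with error at most $\epsilon$ is then correct somewhere in each of the sets, so
\begin{equation}\label{eq:four}
c=1\text{ on }\sS,\qquad c=-1\text{ at four points of every gap.}
\end{equation}
In each gap, assign the first two of these points to its left endpoint and the last two to its right endpoint. Every $x_i$ receives points $t_1<t_2<x_i<t_3<t_4$, and the $m$ resulting intervals $(t_1,t_4)$ are disjoint. The values of $c$ at these five points are $-1,-1,1,-1,-1$, so the four chord slopes are zero, positive, negative and zero. By (B), there are points $s_1<s_2<s_3<s_4$ in $(t_1,t_4)$ with
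\[
c'(s_1)\le0,\qquad c'(s_2)>0,\qquad c'(s_3)<0,\qquad c'(s_4)\ge0.
\]
Each of these values differs from the next. By (A), each of the $m$ disjoint intervals contains three distinct breakpoints, so $c$ has at least $3m$ neurons.
\end{proof}

\subsection{The Size of the Error}

The shorter argument loses nothing in the range of $\epsilon$. The original proof assumes that $D_1$ has a continuous positive density, and takes $\epsilon<\min(\alpha,\beta)$, where
\[
\alpha=q\min_i D_0(\{x_i\}),\qquad \beta=(1-q)\min_{\text{gaps }G}D_1(G).
\]
The same range works here whenever $D_1$ has no atoms. Indeed, $\epsilon<\alpha$ forces $c=1$ on $\sS$. Likewise, $\epsilon<\beta$ forces $c=-1$ on a subset of each gap that has positive $D_1$-probability and is therefore infinite. This gives \eqref{eq:four}, which is all that the rest of the proof uses.

\end{document}
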